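# On cutting planes with small coefficients

Claude

*Autonomous unpublished manuscript*

We ask how large the coefficients of Chvátal–Gomory cuts must be if, in an unrestricted number of rounds, they are to remove every polytope in $[0,R]^n$ that has no lattice points. Absolute value $\lceil R/2\rceil$ always suffices, and this is best possible for $n\ge 6R^{11}$. For $n=2$ the answer is $1$, and for $n=3$ it is of order $(R/\log R)^{1/4}$. For fixed $n\ge4$ it lies between constant multiples of $(R/\log^2R)^{(n-3)/(n+3)}$ and $R^{(n-1)/(n+1)}$.

## 1. Introduction

For a nonempty compact convex set $P\subset\mathbb R^n$ put $h_P(w)=\max\{wx\mid x\in P\}$.¹ The closure $P'$ is defined by the cuts $wx\le\lfloor h_P(w)\rfloor$, one for each integral $w$. Chvátal [3] and Schrijver [14] showed that finitely many rounds of this operation lead to the integer hull. Schrijver computes each round from a totally dual integral system, whose coefficients may grow from one round to the next. He also recovers the criterion of Hoffman [10] and Edmonds and Giles [7]: a rational polytope is integral if all its supporting hyperplanes contain lattice points.

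We determine how much of this survives when the normals are confined in advance to $W_N=\mathbb Z^n\cap[-N,N]^n$. The integer hull is then out of reach in general, since its facets may need other normals. One can still hope to decide whether $P$ contains a lattice point. Put

$$P^{[N]}=\{x\in P\mid wx\le\lfloor h_P(w)\rfloor\text{ for all }w\in W_N\}.\tag{1}$$

For a positive integer $R$, let $\nu(n,R)$ be the least positive integer $N$ such that iterating (1) turns every lattice-free rational polytope in $[0,R]^n$ into the empty set. We prove that

$$\nu(n,R)\le\lceil R/2\rceil,\quad\text{with equality for }n\ge6R^{11}.$$

In low dimensions,

$$\nu(2,R)=1,\qquad \nu(3,R)=\Theta\big((R/\log R)^{1/4}\big).$$

For fixed $n\ge4$ we place the exponent of $R$ between $1-6/(n+3)$ and $1-2/(n+1)$. All our lower bounds come from polytopes with $P'=\emptyset$. Thus, from dimension three on, no fixed finite set of normals can replace one full round, however often it is used.

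The case $R=1$ is classical: each vertex of the cube is excluded by a clause inequality, and cuts simulate resolution (Cook, Coullard and Turán [5]). For 0–1 variables the study of small coefficients therefore concerns the length of proofs, as in [2]. For general $R$, the finite algorithm of Conforti, De Santis, Di Summa and Rinaldi [4] uses lexicographic inequalities, which need not be Chvátal cuts and have coefficients up to order $R^{n-1}$. Dadush and Tiwari [6] reduce the coefficients of branching proofs in an $\ell_1$-ball of radius $r$ to $(10nr)^{(n+2)^2}$ while nearly preserving length. They also show that large coefficients are needed to preserve length exactly. Bogart, Raymond and Thomas [1] study how quickly the normals of the integer hull are generated. We know of no earlier lower bound on the coefficients that holds for proofs of infeasibility of arbitrary length.

¹ A set is *lattice-free* if it contains no point of $\mathbb Z^n$, not even on its boundary. An integral vector is *primitive* if its components are relatively prime. The norm $|x|$ is Euclidean. Implied constants depend only on the dimension.

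## 2. Four preliminaries

**(i)** Call a nonempty compact convex set $K$ *$N$-stable* if $h_K(w)$ is an integer for every $w\in W_N$. If such a set lies in $P$, it lies in $P^{[N]}$. Conversely, each application of (1) that changes $P$ without emptying it lowers the nonnegative integer $\sum_{w\in W_N}\lceil h_P(w)\rceil$. So the iteration ends with the empty set or with an $N$-stable set.

A lattice-free compact convex subset of the cube lies in a lattice-free rational polytope in the cube, since only finitely many lattice points have to be separated from it. Hence

*$\nu(n,R)>N$ if and only if $[0,R]^n$ contains a lattice-free $N$-stable set.*

Stability is preserved by integral translations and by passing from $K$ to $K\times\{0\}$. In particular, $\nu$ is nondecreasing in both arguments.

**(ii)** Let $X$ be a finite nonempty set of lattice points in a hyperplane $cx=d$, where $c$ is integral. Let $X_w$ be the set of points of $X$ maximizing $wx$, and let $h(w)$ be the maximum. Suppose that

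$$c\notin\operatorname{span}\{v\in W_N\mid X_w\subset X_v\}\quad\text{for every }w\in W_N.\tag{2}$$

*Then there is a lattice-free $N$-stable polytope $K$ with $h_K=h$ on $W_N$.*

To see this, let $y_w$ be the barycentre of $X_w$. By (2) there is a rational vector $e_w$ with $ce_w=1$ that is orthogonal to all $v\in W_N$ with $X_w\subset X_v$. Every other $v\in W_N$ has $vy_w<h(v)$. So for a small rational $\varepsilon\in(0,1)$, each point $y_w+\varepsilon e_w$ satisfies $vx\le h(v)$ for all $v\in W_N$, with equality for $v=w$. Let $K$ be the convex hull of these points. It lies in the lattice-free hyperplane $cx=d+\varepsilon$.

As $W_N$ contains the unit vectors and their negatives, $K$ lies in every axis-parallel box containing $X$.

**(iii)** If $h=h_K$ and $x\in K$ maximizes $w$, then for every $v$

$$h(w)-h(w-v)\le vx\le h(w+v)-h(w).\tag{3}$$

We also use the flatness theorem (see [12]). It gives an integer $\omega=\omega(n)\ge1$ such that, for each lattice-free compact convex set in a space of dimension at most $n$, there is a primitive vector $a$ for which the values of $ax$ on the set lie in an interval of length $\omega$.

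*Let $K$ be lattice-free and $N$-stable. Let $B=-B$ be a convex body and $p$ a point with $p+3B\subset[-N,N]^n$. Suppose that on $p+3B$ the function $h$ minus some linear function has its values in an interval of length less than $\frac12$. Then some primitive $a$ satisfies $|ab|\le\omega$ for all $b\in B$.*

Otherwise every translate of $B$ contains a lattice point. The lattice translates of $B$ then cover the space, and by connectedness the lattice vectors in $2B$ generate $\mathbb Z^n$. Choose a lattice vector $w\in p+B$ and a maximizer $x\in K$ of $w$. For a lattice vector $v\in2B$, the outer terms of (3) are integers differing by less than $1$. Hence $vx$ is an integer. So $x$ is a lattice point, a contradiction.

**(iv)** The next estimate is an outer version of the rolling ball argument of McMullen [13]. Let $K\subset\mathbb R^d$, $d\ge2$, be nonempty, compact and convex, of diameter at most $\rho/2$, where $\rho\ge1$. Let $U$ be the closed set of unit vectors $u$ for which there is an $x\in K$ such that $K$ lies in the ball with centre $x-\rho u$ and radius $\rho$. *Then $U$ has normalized spherical measure at least $4^{1-d}$.*

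Indeed, two such pairs $(u,x)$ and $(u',x')$ satisfy $|x-x'|^2\le2\rho\,u(x-x')$ and the symmetric inequality. Adding these gives $|x-x'|\le\rho|u-u'|$. So $u\mapsto x-\rho u$ is a $2\rho$-Lipschitz map on $U$. Its image contains the boundary of the convex set of centres of balls of radius $\rho$ containing $K$. That set contains a ball of radius $\rho/2$, and comparing surface areas gives the bound.

For $u\in U$ we have $0\le h_K(w)-wx\le\rho(|w|-wu)$. Putting $\delta=\frac1{10}(N/\rho)^{1/2}$, we obtain

$$0\le h_K(w)-wx<\tfrac14\quad\text{if } wu\ge N/5\text{ and }\operatorname{dist}(w,\mathbb Ru)\le3\delta.\tag{4}$$

## 3. Theorems

**Theorem 1.** *For all $n$ and $R$ we have $\nu(n,R)\le\lceil R/2\rceil$. Equality holds if $n\ge6R^{11}$.*

**Proof.** For the upper bound it suffices to find a lattice point in each $N$-stable set $K\subset[-N,N]^n$. As in the usual proof of the Hoffman–Edmonds–Giles criterion, we compare $w$ with $w\pm e_i$. The new point is the choice of $w$.

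Write $h=h_K$. Choose $w\in W_N$ maximizing $h(w)-\frac12|w|^2$, and choose $x\in K$ with $wx=h(w)$. Let $\sigma=\pm1$. If $w+\sigma e_i\in W_N$, then

$$\sigma x_i\le h(w+\sigma e_i)-h(w)\le\sigma w_i+\tfrac12 .$$

The middle term is an integer, so $\sigma x_i\le\sigma w_i$. If $w+\sigma e_i\notin W_N$, then $\sigma w_i=N$ and the same inequality holds. Hence $x=w$, which is a lattice point.

Equality is trivial for $R\le2$. By monotonicity it remains to construct a lattice-free $N$-stable subset of $[0,R]^n$ for $R=2N+1\ge3$ and $n=6R^{11}$.

Let $V=\mathbb Z^3\cap[-N,N]^3$ and $g=(1,R^2,R^4)$. For $k,l\in V$ the components of $k\times l$ are smaller than $R^2$ in absolute value. Since $l(g\times k)=g(k\times l)$,

$$l(g\times k)=0\quad\text{only if $k$ and $l$ are linearly dependent.}\tag{5}$$

Put $D=R^{10}$. Divide the coordinates into three blocks, each indexed by $\{1,\dots,2RD\}$. Divide this index set into consecutive intervals $I_1,\dots,I_R$ of size $2D$. For a subset $E$ of $\{1,\dots,R\}^3\times V$ define

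$$t_{bj}(E)=(2j-1)D+\sum_{(J,k)\in E,\ J_b=j}(g\times k)_b\qquad(b=1,2,3;\ j=1,\dots,R).$$

The sum has at most $R^5$ terms, each smaller than $R^5$ in absolute value. So both $t_{bj}(E)$ and $t_{bj}(E)+1$ belong to $I_j$.

Let $X$ consist of all vectors obtained as follows. Choose $E$, choose sets $S_{bj}\subset\{1,\dots,2RD\}$ of sizes $t_{bj}(E)$, and let block $b$ be the sum of the incidence vectors of $S_{b1},\dots,S_{bR}$. Then $X\subset[0,R]^n$. Let $c$ have the constant value $g_b$ on block $b$. Since $g(g\times k)=0$, the value of $cx$ is constant on $X$. We verify (2).

Let $w\in W_N$. By symmetry we may assume that $w$ is nonincreasing on each block. In block $b$ it has at most $2N<R$ strict decreases. So it has a constant value $k_b$ on some interval $I_{J_b}$. This defines a pair $(J,k)$.

Let $x^E$ be the point of $X$ obtained from $E$ by taking all $S_{bj}$ to be initial segments, and fix $E$ with $x^E\in X_w$. Consider $v\in W_N$ with $X_w\subset X_v$.

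The interval $I_{J_b}$ has elements both inside and outside $S_{bJ_b}$. Exchanging any one of the former for any one of the latter gives another point of $X_w$. Therefore $v$ has a constant value $l_b$ on this interval of block $b$.

Next let $k'\in V$, and add $(J,k')$ to $E$ or delete it from $E$. This changes $x^E$ only on the three chosen intervals, and the sum over block $b$ changes by $\pm(g\times k')_b$, with one common sign. Consequently

$$k(g\times k')=0\quad\text{implies}\quad l(g\times k')=0.$$

If $k\ne0$, take $k'=k$; then (5) shows that $l$ is a multiple of $k$. If $k=0$, take each unit vector for $k'$; then (5) shows that $l=0$.

Now select one coordinate from each of the three intervals. On these coordinates every $v$ under consideration restricts to a multiple of $k$. But $c$ restricts to $g$, which is not a multiple of $k$. This proves (2), and (ii) of Section 2 gives the required set. ∎

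**Theorem 2.** *For each $n\ge4$ there are positive constants $C_1,C_2$ such that, for $R\ge2$,*

$$C_1(R/\log^2R)^{(n-3)/(n+3)}\le\nu(n,R)\le C_2R^{(n-1)/(n+1)}.$$

**Proof.** Let $K\subset[0,R]^n$ be lattice-free and $N$-stable, with $N$ large. Apply (iv) of Section 2 with $\rho=2R\sqrt n$. For $u\in U$ put

$$p=Nu/2,\qquad B=\{b\mid |bu|\le N/10,\ \operatorname{dist}(b,\mathbb Ru)\le\delta\}.$$

By (4) and (iii) there is a nonzero lattice vector $a$ with $|au|=O(1/N)$ and $|a|=O(1/\delta)$. For given $a$, the first condition holds on a set of unit vectors of measure $O(1/(N|a|))$. Summing over $a$ gives $4^{1-n}=O(\delta^{1-n}/N)$. Thus $N^{n+1}=O(R^{n-1})$, which is the upper bound.

For the lower bound let $N\ge2$, $m=n-1$ and $L=\lceil CN^{3/(n-3)}\rceil$, where $C\ge1$ is a constant to be chosen. Put $c=(1,L,\dots,L^m)$ and $H=2LN$. For $w\in\mathbb R^n$ and $a\in\mathbb Z^m$ define

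$$y(w)=(Lw_i-w_{i+1})_{i=1}^m,\qquad x(a)=\sum_{i=1}^m a_i(Le_i-e_{i+1}).$$

Then $w\,x(a)=a\,y(w)$, the kernel of $y$ is $\mathbb Rc$, and $y(W_N)\subset[-H,H]^m$.

Say that $a$ *separates* $y$ and $y'$ if $(ay)(ay')<0$. Put $\varepsilon=4^{-m}n^{-4}$. For each power of two $T\le H$ we choose $A_T\subset\mathbb Z^m\cap[-T,T]^m$ with the following property:

> Each pair in $y(W_N)$ that is separated by at least a fraction $\varepsilon T/H$ of the lattice vectors in $[-T,T]^m$ is separated by a member of $A_T$.

This is an $\varepsilon$-net construction as in [9]. A random sample of $\lceil2n(H/\varepsilon T)\log(3N)\rceil$ vectors misses a given pair with probability at most $(3N)^{-2n}$, and there are fewer than $(3N)^{2n}$ pairs. So a set of this size exists. The union $A$ of the sets $A_T$ satisfies $\sum_{a\in A}|a|=O(H\log^2H)$.

Let $X$ be the set of sums $\sum_{a\in S}x(a)$ with $S\subset A$. It lies in the hyperplane $cx=0$. To prove (2), suppose that $c$ lies in the span of linearly independent $v_1,\dots,v_k\in W_N$ that have a common maximizer in $X$. Put $y_i=y(v_i)$. Because of the common maximizer, no member of $A$ separates two of the $y_i$.

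Put $s=y_1+\dots+y_k$ and $\|a\|=\max\{|a|_\infty,|as|\}$. We claim that

$$|ay_i|=O(\|a\|^2)\quad\text{for all }a\in\mathbb Z^m\text{ and all }i.\tag{6}$$

Let $a\neq0$, and choose a power of two $T$ with $2\|a\|\le T<4\|a\|$. If $T>H$, then (6) follows from $|ay_i|\le mH\|a\|$.

Suppose that $T\le H$. The values of $bs$ for $b\in\{0,\dots,T/2\}^m$ can be covered by at most $n^2H/T$ intervals of length $T^2$. Taking differences within the largest class, we see that the set

$$Z=\{b\in\mathbb Z^m\mid |b|_\infty\le T/2,\ |bs|\le T^2\}$$

has at least $4^{-m}n^{-2}(T/H)(2T+1)^m$ elements.

A vector $b$ that separates no two of the $y_j$ satisfies $|by_i|\le|bs|$. So if $|ay_i|>3T^2$, then for each $b\in Z$ at least one of $b$ and $b+a$ separates some pair. This gives at least $|Z|/2$ separating vectors in $[-T,T]^m$. As there are at most $n^2/2$ pairs, one pair is separated by at least a fraction $\varepsilon T/H$ of the lattice vectors of this cube. This contradicts the choice of $A_T$, and (6) follows.

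The unit ball of $\|\cdot\|$ has volume $\Omega(1/H)$. By Minkowski's second theorem [8] there are linearly independent lattice vectors $a_1,\dots,a_m$ with $\prod\|a_j\|=O(H)$. Each factor is at least $1$. Hence, by (6), every minor of the integral matrix $(a_jy_i)$ is $O(H^2)$.

The $y_i$ are linearly dependent, since $y(c)=0$. So Cramer's rule gives integers $\mu_i=O(H^2)$, not all zero, with $\sum\mu_iy_i=0$. Then $\sum\mu_iv_i$ is a nonzero integral multiple of $c$, and

$$L^m=O(NH^2)=O(L^2N^3).$$

The implied constant does not depend on $C$, so this is false for large $C$. Thus (2) holds. After an integral translation, $X$ lies in a cube of side

$$O(LH\log^2H)=O\big(N^{(n+3)/(n-3)}\log^2N\big),$$

and (ii) of Section 2 gives the lower bound. ∎

**Theorem 3.** *Every $1$-stable set in the plane contains a lattice point. So $\nu(2,R)=1$ for all $R$.*

**Proof.** Let $K$ be $1$-stable. Its eight supporting lines with normals in $W_1$ bound a possibly degenerate octagon, each side of which meets $K$. Consecutive normals form lattice bases, so the vertices are lattice points. If a side is a single point, we are done.

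Otherwise, after a translation and possibly a reflection, four consecutive vertices are

$$(-r,-p-r),\quad(0,-p),\quad(0,0),\quad(-q,q),$$

where $p,q,r$ are positive integers and $q\le r$. Put $s=\min\{p,q\}$ and $z=(-s,0)$. Then $z$ satisfies all eight inequalities strictly.

The two sides meeting at $(0,0)$ lie in the half-plane $x_1+x_2\ge-s$ if $s=p$, and in $x_1\ge-s$ if $s=q$. Going counterclockwise, the other pairs of consecutive sides lie in

$$x_2\ge0,\quad x_2-x_1\ge s,\quad x_1\le-s,\quad x_1\le-s,\quad x_1+x_2\le-s,\quad x_2\le0,\quad x_2\le0,$$

respectively. All these half-planes have $z$ on their boundary. Choose a point of $K$ on each side. These eight points go once around $z$ with angular gaps at most $\pi$, so their convex hull contains $z$. ∎

**Theorem 4.** *As $R\to\infty$, we have $\nu(3,R)=\Theta\big((R/\log R)^{1/4}\big)$.*

**Proof.** We show that the least diameter of a lattice-free $N$-stable set in $\mathbb R^3$ is of order $N^4\log N$.

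*The example.* We start from a polygon with an edge for every short normal, as in Jarník [11]. Put $g=(2N,1)$ and $m=15N^3$. For primitive $z\in\mathbb Z^2\cap[-N,N]^2$ put

$$z^\perp=(-z_2,z_1),\qquad d_z=|gz^\perp|,\qquad k_z=\lceil3m/d_z\rceil.$$

Then $\max\{1,N|z_2|\}\le d_z\le3N^2$. Hence $k_z\ge15N$ and $3m\le k_zd_z\le4m$. The vectors $k_zz^\perp$, in angular order, are the edges of a convex lattice polygon. Its perimeter is

$$O\Big(N^3+\sum_{z_2\ne0}N^3/|z_2|\Big)=O(N^4\log N),$$

where the sum ranges over the vectors $z$ with $z_2\neq0$.

In the middle third of the edge with outer normal $z$ choose a point $y_z$ with $gy_z\in\frac12+m\mathbb Z$. Then $zy_z$ is an integer. Put $x_z=(y_z,(gy_z-\frac12)/m)$. The points $x_z$ are, in cyclic order, the vertices of a convex polygon $K$ in the lattice-free plane

$$2Nx_1+x_2-15N^3x_3=\tfrac12 .$$

Their third coordinates are integers. For consecutive $z,z'$ these coordinates differ by at most $16/3$, hence by at most $5$. Moreover $z(y_z-y_{z'})\ge k_{z'}/3\ge5N$.

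So if $w=(jz,t)\in W_N$ with $j\ge1$, the value of $w$ at $x_z$ is at least its value at both neighbouring vertices. Hence $h_K(w)=wx_z$, which is an integer. Also $h_K(0,0,t)$ is an integer. Thus $K$ is $N$-stable. Its third coordinate varies by $O(N^2)$, so its diameter is $O(N^4\log N)$.

*The converse.* Let $K\subset\mathbb R^3$ be lattice-free and $N$-stable, with $N$ large, and write $h=h_K$. We may assume that its diameter is at most $N^4\log N$. Put

$$Q=(\omega+1)(2\omega+5)+2,\qquad M=(Q+1)\omega+2.$$

**Claim.** *Let $v$ be primitive and let $z$ be a lattice vector not parallel to $v$, with*

$$(M+3)|z|+(2M+1)|v|\le N.\tag{7}$$

*Let $\Delta\ge1$ be the determinant of the lattice $\mathbb Z^3\cap\operatorname{span}\{v,z\}$. Then there is a set $G$ of vectors of the form*

$$\alpha z+\beta v+e,\qquad1\le\alpha\le M+2,\quad0\le\beta\le2M,\quad|e|=1/\Delta,\tag{8}$$

*such that no interval of length $\omega$ contains all the numbers $h(w+v)-h(w)$ with $w\in G$.*

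To prove this, complete $v$ to a basis of the plane lattice by a vector $v'=\alpha z+\beta v$ with $0<\alpha\le1$ and $0\le\beta<1$. In a neighbouring lattice plane choose a lattice vector $w_0$ of the form (8) with $\alpha<2$ and $\beta<1$. Let

$$G=\{w_0+qv'+tv\mid q=0,\dots,M;\ t=0,\dots,M-1\}.$$

By (7), $h$ is integral on $G$ and on $G+v$. Suppose that the differences lie in an interval of length $\omega$. They then take at most $\omega+1$ values, and for each $q$ they are nondecreasing in $t$. Since $M-1>(Q+1)\omega$, there is a $t\in\{1,\dots,M-1\}$ such that the differences at $t-1$ and at $t$ agree for all $q=0,\dots,Q$.

Use the lattice coordinates $\xi_1=(w_0+tv)x$, $\xi_2=v'x$, $\xi_3=vx$. Let $\varphi(q)$ be the maximum of $\xi_1+q\xi_2$ on $K$, attained at $\xi^q$. For $1\le q\le Q-1$, inequality (3) shows that $\xi^q_3$ is one of at most $\omega+1$ integers, and that

$$\varphi(q)-\varphi(q-1)\le\xi_2^q\le\varphi(q+1)-\varphi(q).$$

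Both inequalities are strict, since otherwise $\xi^q$ would be a lattice point. So the points $(\xi_1^q,\xi_2^q)$ lie on $Q-1$ consecutive edges of the polygon given by $\xi_1+q\xi_2\le\varphi(q)$, $q=0,\dots,Q$. These edges have integral end points and directions $(-q,1)$.

Along this chain a nonzero integral linear function has at most two monotone parts, and it changes by at least $1$ on every edge except possibly one. By the flatness theorem in the plane, each section of $K$ with integral $\xi_3$ therefore contains at most $2(\omega+2)+1$ of the points $\xi^q$. Hence $Q-1\le(\omega+1)(2\omega+5)$. This contradiction proves the Claim.

*Step 1: $K$ is thin.* Choose a primitive $c$ such that $cx$ varies by at most $\omega$ on $K$. By (3), all differences $h(w+c)-h(w)$ lie in the range of $cx$ on $K$. So (7) must fail for $v=c$ and a coordinate vector $z$ not parallel to $c$. Thus $|c|=\Omega(N)$.

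Put $\hat c=c/|c|$, and let a bar denote orthogonal projection onto $c^\perp$. For a suitable number $\gamma$,

$$|h(w)-h_{\bar K}(\bar w)-\gamma\,w\hat c|\le\omega|w\hat c|/|c|\quad\text{for all }w.\tag{9}$$

*Step 2: there is a primitive $v$ with*

$$|v|=o(N),\qquad|\bar v|=O(N^{-2}).\tag{10}$$

Apply (iv) of Section 2 to $\bar K$ in the plane $c^\perp$, with $\rho=2N^4\log N$. The set $U$ has measure at least $\frac14$. For $u\in U$ let $p=Nu/2$, and let $B$ be the box with half-sides

$$N/10,\qquad\delta,\qquad\min\{N,|c|\}/(30\omega)$$

in the directions $u$, $\hat c\times u$ and $\hat c$. On $p+3B$ the error in (9) is at most $\frac1{10}$. So (4) and (iii) give a primitive $a$ with

$$|au|=O(1/N),\qquad|a\hat c|=O(1/N),\qquad|a|=O(\Lambda),\tag{11}$$

where $\Lambda=N^{3/2}(\log N)^{1/2}$. Fix the constants in (11), and say that a primitive $a$ *serves* $u\in U$ if (11) holds. One vector $a$ serves a set of measure $O(1/(N|a|))$.

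We use the following standard count. If a symmetric convex body contains a basis of the space consisting of lattice vectors, then its number of lattice points is $O(\text{volume}/\text{determinant})$. (Triangulate their convex hull, using all of them as vertices.)

Let $\lambda$ be least such that the serving vectors of length at most $\lambda$ span $\mathbb R^3$, with $\lambda=\infty$ if there is no such number. For $T\ge\lambda$ there are $O(T^2/N)$ serving vectors of length at most $T$. Summing over dyadic ranges, those of length at least $\lambda$ serve a set of measure $O(\Lambda/N^2)=o(1)$.

The remaining serving vectors lie in a plane $v^\perp$ with $v$ primitive. Its lattice has determinant $|v|$, and so it has $O(1+T^2/|v|)$ primitive vectors of length at most $T$. Those of length at most $\eta N|v|$ therefore serve a set of measure $O(1/N+\eta)$.

Fix a small constant $\eta$. Then a set of measure at least $\frac18$ is served by vectors of $v^\perp$ longer than $\eta N|v|$. In particular $|v|=O(\Lambda/N)=o(N)$. A vector serving $u$ has direction within $O(1/N)$ of $\pm\hat c\times u$. So two of these long vectors make an angle bounded away from $0$ and $\pi$. Both satisfy $|a\hat c|/|a|=O(1/(N^2|v|))$. Hence the projection of $\hat c$ onto $v^\perp$ has length $O(1/(N^2|v|))$. This length equals $|\bar v|/|v|$, which proves (10).

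*Step 3: the boundary of $\bar K$ is long.* Since $|v|<|c|$, the primitive vectors $v$ and $c$ are not parallel. So $|c||\bar v|=|c\times v|\ge1$, whence $|c|=\Omega(N^2)$. The error in (9) is therefore $O(1/N)$ on $W_N$.

We may assume that $|v_3|\ge|v_1|,|v_2|$. Then $|\hat c_3|\ge\frac12$, so the projection distorts lengths and angles in the plane $x_3=0$ by bounded factors. Consider the primitive vectors $z=(z_1,z_2,0)$ with

$$\frac N{4(M+3)}\le|z|\le\frac N{2(M+3)}.$$

They satisfy (7). The greatest common divisor of the components of $v\times z$ divides $v_3$, and $|v\times z|\ge|v_3||z|$. Hence $\Delta\ge|z|$. By (8) and (10), the projections of the vectors in $G\cup(G+v)$ have their directions in an arc $J_z$ of length $O(N^{-2})$ around the direction of $\bar z$.

Let $\Gamma_z$ be the arc of the boundary of $\bar K$ with outer normals in $J_z$. By (3), the differences $h_{\bar K}(\bar w+\bar v)-h_{\bar K}(\bar w)$ for $w\in G$ lie in the range of $\bar vx$ on $\Gamma_z$. By the Claim and (9), this range has length at least $\frac12$.

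Let $\theta_z$ be the angle between $\bar z$ and $\bar v$, and consider only those $z$ with $N^{-1/2}\le\theta_z\le\frac12$. All normals in $J_z$ are within angle $2\theta_z$ of $\bar v$. So $\bar vx$ changes along $\Gamma_z$ at a rate of at most $2\theta_z|\bar v|$, and

$$\operatorname{length}(\Gamma_z)\ge\frac1{4\theta_z|\bar v|}=\Omega(N^2/\theta_z).\tag{12}$$

Distinct $z$ make angles $\Omega(N^{-2})$. Hence each direction lies in $O(1)$ of the arcs $J_z$, and the sum of the lengths in (12) is $O(\operatorname{diam}K)$.

By Möbius inversion, a convex subset of the disc of radius $N$ about the origin contains $(6/\pi^2)\cdot\text{area}+O(N\log N)$ primitive vectors. So for $N^{-1/2}\le\theta\le\frac14$ there are $\Omega(\theta N^2)$ vectors $z$ with $\theta\le\theta_z<2\theta$. Each of $\Omega(\log N)$ dyadic ranges of $\theta$ thus contributes $\Omega(N^4)$ to the sum. Hence $\operatorname{diam}K=\Omega(N^4\log N)$. ∎

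## 4. Some remarks

**(i)** Each of our examples lies in a rational hyperplane without lattice points. So the lower bounds already hold for the section of the cube by this hyperplane, that is, for one linear equation in bounded variables. Two opposite cuts remove such a section in a single round. For branching proofs there is no comparable obstruction, since branching on single variables suffices in every cube.

**(ii)** The upper bounds are finite forms of the integrality criterion in Section 4(iii)(a) of [14], with the weaker conclusion that the set contains a lattice point. The proof in Theorem 2 gives slightly more. If $N\ge C_2R^{(n-1)/(n+1)}$, with $C_2$ large enough, then every $N$-stable subset of $[0,R]^n$ has an integral *vertex*, because in (iii) of Section 2 every maximizer of $w$ is integral.

For this conclusion the exponent is exact. By the pigeonhole principle, each $w\in W_N$ is orthogonal to a nonzero lattice vector of length $O(N^{1/(n-1)})$. The zonotope generated by all lattice vectors up to that length has diameter $O(N^{(n+1)/(n-1)})$, and each $w\in W_N$ is maximized along one of its edges. Choose a nonintegral point on every edge. The convex hull of these points is $N$-stable and has no integral vertex.

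**(iii)** We have not determined the order of $\nu(n,R)$ for any fixed $n\ge4$, and we have not tried to minimize the dimension $6R^{11}$ in Theorem 1. Our upper bounds do not preserve the length of a given proof. So they leave untouched the question in [6] about reducing coefficients in short cutting plane proofs.

## References

[1] T. Bogart, A. Raymond and R.R. Thomas, Small Chvátal rank, arXiv:0705.1027.

[2] M. Bonet, T. Pitassi and R. Raz, Lower bounds for cutting planes proofs with small coefficients, *J. Symbolic Logic* 62 (1997) 708–728.

[3] V. Chvátal, Edmonds polytopes and a hierarchy of combinatorial problems, *Discrete Math.* 4 (1973) 305–337.

[4] M. Conforti, M. De Santis, M. Di Summa and F. Rinaldi, Scanning integer points with lex-inequalities: A finite cutting plane algorithm for integer programming with linear objective, arXiv:1811.02345.

[5] W. Cook, C.R. Coullard and G. Turán, On the complexity of cutting-plane proofs, *Discrete Appl. Math.* 18 (1987) 25–38.

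[6] D. Dadush and S. Tiwari, On the complexity of branching proofs, arXiv:2006.04124.

[7] J. Edmonds and R. Giles, A min–max relation for submodular functions on graphs, *Ann. Discrete Math.* 1 (1977) 185–204.

[8] P.M. Gruber and C.G. Lekkerkerker, *Geometry of Numbers*, 2nd ed. (North-Holland, Amsterdam, 1987).

[9] D. Haussler and E. Welzl, ε-nets and simplex range queries, *Discrete Comput. Geom.* 2 (1987) 127–151.

[10] A.J. Hoffman, A generalization of max-flow min-cut, *Math. Programming* 6 (1974) 352–359.

[11] V. Jarník, Über die Gitterpunkte auf konvexen Kurven, *Math. Z.* 24 (1926) 500–518.

[12] R. Kannan and L. Lovász, Covering minima and lattice-point-free convex bodies, *Ann. of Math.* 128 (1988) 577–602.

[13] P. McMullen, On the inner parallel body of a convex body, *Israel J. Math.* 19 (1974) 217–219.

[14] A. Schrijver, On cutting planes, *Ann. Discrete Math.* 9 (1980) 291–296.
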